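# On the Existence of a Convergent Statistical Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—A performance index $Q(w)$ is to be minimized over an infinite domain from independent noisy measurements. $Q(w)$ is a functional (mean, quantile, etc.) of the measurement law at $w$. This law is only known to lie in a given class, and no relation between different points is assumed. Provided that the values of the functional are dense in an interval, it is shown that a convergent search exists if and only if the functional has consistent upper confidence bounds that are valid at every sample size. As soon as one procedure succeeds with limiting probability above $1/2$ in every environment, a blind random search has error probability at most $\exp(-cn/\log^2 n)$ for large $n$, where $n$ counts measurements and $c>0$ depends on the environment and the accuracy. For consistently estimable functionals on classes that are separable in total variation, the best limiting probability of success is found exactly. It is one of the numbers $1,1/2,1/3,\dots,0$, and its reciprocal is the least number of basepoints needed for convergence. For the mean, and for noise classes closed under reduction of the noise, a convergent search exists exactly when the upper tails are uniformly integrable. A uniformly bounded first absolute moment is not enough, even for smooth $Q$, whereas any superlinear moment fixed in advance is.

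## Introduction

Random search is valued because it asks so little of the problem. Extending work of Gurin [2], Devroye [1] proved that it converges to the essential infimum of an arbitrary performance index, with almost complete freedom in the choice of trial points, if the noise has uniformly bounded variance. Among the matters that he left for further study are infinite variance, quantile estimators, clipping of the measurements, and schemes with many basepoints. These lead to one question: in which environments can any search converge?

Many sufficient conditions have since been obtained for particular rules [3]–[6]. Devroye and Krzyżak [7] survey the subject and take up the question of universal convergence, mainly for search with one measurement at each random point. In the language of infinitely many-armed bandits, rates are known for bounded measurements [8]–[10]. Heavy tails have been treated for finitely many arms under known moment bounds [11]. Hanneke and Wang [12] characterize the classes of bounded mean functions that can be optimized with a uniform sample size.

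On the negative side, Bahadur and Savage [13] showed that a mean has no useful confidence bounds when the tails are unrestricted. Glynn and Juneja [14] obtained related results for selecting the best of finitely many populations with prescribed confidence. Such theorems concern finite-sample guarantees and do not themselves prevent convergence. On a finite domain, the law of large numbers gives a convergent search whenever the means exist. One might expect the same on an infinite domain, if new points are admitted slowly enough.

It is shown here that this expectation is false. On an infinite domain, convergence in each environment separately, at no specified rate, forces a finite-sample guarantee. For functionals whose values are dense in an interval, this gives a necessary and sufficient condition for the existence of a convergent search (Theorem 1). Under two further regularity conditions, Theorem 2 determines what can be achieved when the condition fails. Theorems 3 and 4 locate the boundary for the mean. The negative results apply to all sequential procedures, and the positive results use statistical search.

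Several ideas are borrowed. The link between semicontinuity and one-sided confidence bounds is due to Donoho [15], and topological criteria for testing were given by Dembo and Peres [16]. Lemma 1 is a probabilistic form of the locking argument of Blum and Blum [17]. The values $1/L$ in Theorem 2 have a precedent in Pitt's theorem on probabilistic and team inference of programs [18]. The falling thresholds of Lemma 2 are those of Grossman and Moshkovitz [9], analyzed with a supermartingale as by Gong and Sellke [10].

## Problem Formulation

Measurements take values in a complete separable metric space $\mathcal Z$. A class $\mathcal C$ of probability laws on $\mathcal Z$ and a functional $T:\mathcal C\to R$ are given. So are a measurable space $W$ and a *basic search law* $g_B$ on $W$.

An *environment* is a probability kernel $w\mapsto\pi_w\in\mathcal C$ for which

$$Q(w)\triangleq T(\pi_w) \tag{1}$$

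is measurable. As in [1], the minimum is

$$q_{\min}\triangleq\inf\{q: g_B\{w:Q(w)\le q\}>0\}. \tag{2}$$

The value $-\infty$ is allowed. A *procedure* repeats the following operations for $n=1,2,\dots$.

1) A point $x_n\in W$ is selected.
2) A measurement $\zeta_n$ is observed. Given the past, its law is $\pi_{x_n}$.
3) A basepoint $w_n\in W$ is named.

The selections are arbitrary measurable functions of the past and of auxiliary randomness. They may depend on $\mathcal C$, $T$, $W$ and $g_B$. A procedure is *blind* if it measures and names only points $v_1,v_2,\dots$ drawn independently from $g_B$, and sees only their serial numbers and their measurements.

A procedure *converges in probability* if $\text{Prob}\{Q(w_n)\le q\}\to1$ for all $q>q_{\min}$. It *converges with probability one* if $\limsup Q(w_n)\le q_{\min}$ almost surely. The best probability of success that can be guaranteed in the limit is

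$$p^*\triangleq\sup_{\text{procedures}}\ \inf_{\text{environments}}\ \inf_{q>q_{\min}}\ \liminf_{n\to\infty}\text{Prob}\{Q(w_n)\le q\}. \tag{3}$$

Introduce the conditions:

$$\text{the closure of } T(\mathcal C)\text{ is an interval;} \tag{H1}$$

$$W\text{ has a measurable partition }A_0,A_1,\dots\text{ with }g_B(A_i)>0\text{ for all }i. \tag{H2}$$

*Remark:* In Euclidean space, (H2) holds unless $g_B$ is concentrated on a finite set. Condition (H1) excludes, for instance, nonconstant integer-valued functionals.

## Certificates and the Depth of a Class

For measurable $\varphi:\mathcal Z^m\to[0,1]$, let $\nu^m\varphi$ be the expected value of $\varphi$ on a block of $m$ independent measurements with law $\nu$. Put

$$\mathcal H_s\triangleq\{\mu\in\mathcal C:T(\mu)\ge s\}.$$

Call $\varphi$ a *certificate of level $s$* if

$$\mu^m\varphi\le 1/2\qquad\text{for all }\mu\in\mathcal H_s. \tag{4}$$

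The certificate *covers* $\nu$ if $\nu^m\varphi\ge3/4$. If $\mathcal H_s$ is empty, then $\varphi\equiv1$ is a certificate that covers every law.

The constants are immaterial. Suppose only that

$$\nu^m\varphi>\sup_{\mu\in\mathcal H_s}\mu^m\varphi, \tag{5}$$

and let $t$ be a rational number strictly between the two sides. Consider the indicator that the average of $\varphi$ over $B$ blocks is at least $t$. By Chebyshev's inequality, for large $B$ it is a certificate of level $s$ whose expected value under $\nu$ exceeds $3/4$. This step will be called *amplification*. Each $\varphi$ has countably many amplifications.

The *certifiable value* of $\nu$ is

$$T^*(\nu)\triangleq\inf\{s:\text{some certificate of level }s\text{ covers }\nu\}. \tag{6}$$

Thus $T(\nu)\le T^*(\nu)\le\infty$. The *depth* is

$$D\triangleq\sup_{q\in R}\ \#\{T(\nu):\nu\in\mathcal C,\ T(\nu)<q<T^*(\nu)\}. \tag{7}$$

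It counts the distinct values that can lie below one level without being certifiably below it, and it may be infinite.

A family of certificates is *complete* if, for every $\nu\in\mathcal C$ and every $q>T(\nu)$, some member of level at most $q$ covers $\nu$. Two facts settle most examples.

1) *If $T$ is upper semicontinuous on $\mathcal C$ for weak convergence, there is a countable complete family.* Let $f_1,f_2,\dots$ be continuous functions into $[0,1]$ that generate the weak topology, and let $s>T(\nu)$ be rational. There are an integer $l$ and rationals $\delta>0,a_1,\dots,a_l$ such that $|\nu f_i-a_i|<\delta$ for all $i\le l$, while each $\mu\in\mathcal H_s$ has $|\mu f_i-a_i|\ge3\delta$ for some $i\le l$. Take the indicator that each of the $l$ sample means is within $2\delta$ of its $a_i$. For large $m$ it is a certificate of level $s$ covering $\nu$. There are countably many such indicators.

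2) *If $\mu_i\in\mathcal H_s$ and $\mu_i\to\nu$ in total variation, then $T^*(\nu)\ge s$.* Indeed, $\mu_i^m\varphi\to\nu^m\varphi$ for every $\varphi$.

## Theorems of Existence

The proofs of all theorems are given in the Appendix.

*Theorem 1:* Let (H1) and (H2) hold. Then the following statements are equivalent.

a) Some procedure satisfies, in every environment and for every $q>q_{\min}$,

$$\liminf_{n\to\infty}\text{Prob}\{Q(w_n)\le q\}>1/2.$$

b) There is a countable complete family of certificates.

c) There are statistics $U_n:\mathcal Z^n\to[-\infty,\infty]$ such that, for every $\nu\in\mathcal C$, $U_n\to T(\nu)$ in probability and

$$\nu^n\{U_n<T(\nu)\}\le1/4\qquad\text{for all }n. \tag{8}$$

d) There is a blind procedure with the following property. For every environment and every $q>q_{\min}$ there is $c>0$ such that

$$\text{Prob}\{Q(w_n)>q\}\le\exp(-cn/\log^2n)\qquad\text{for all large }n. \tag{9}$$

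In particular, it converges with probability one.

e) There is a decision rule, using one basepoint and one trial point per iteration, that converges with probability one in every environment and for every trial point generator of the following kind. Given the past, the $j$th trial point has a law at least $\alpha_jg_B$, where $\{\alpha_j\}$ is a nonnegative number sequence with $\sum\alpha_j=\infty$.

*Remark 1.1:* The existence of a procedure that converges in probability in every environment lies between d) and a), so it is equivalent to all five statements. Notice that a) asks for no uniformity over environments, while (8) is uniform over $\mathcal C$.

*Remark 1.2:* Statement e) retains the freedom of organization of [1]. Hill-climbing steps or human intervention may be inserted whenever convergence is possible at all.

*Remark 1.3:* The order in (9) cannot be improved in general for blind procedures. Gong and Sellke [10, Theorem 1.4] prove the following for coins with independent random head probabilities. For $0<\beta<\alpha<1$, there is a fixed law of the head probability, with positive mass on $[\alpha,1]$, under which every sequence of $n$-toss algorithms has

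$$\liminf_{n\to\infty}\frac{\log^2n}{n}\log\frac1{\text{Prob}\{\text{the chosen coin has head probability}<\beta\}}<\infty.$$

A measurement from $p\nu+(1-p)\nu'$ can be simulated from one toss of a $p$-coin. The same limit therefore applies if $g_B$ is nonatomic and $\mathcal C$ contains a segment on which $T$ is affine and nonconstant.

*Remark 1.4:* Under d), the accumulated average performance can also be made optimal. Run the search only at the times $1,4,9,\dots$, and measure the current basepoint at all other times. If $Q$ is $g_B$-integrable, then $\max_{i\le j}|Q(v_i)|=o(j)$ almost surely. The at most $\sqrt n$ search steps thus contribute $o(n)$ to $\sum_{i\le n}Q(x_i)$, and $n^{-1}\sum_{i\le n}Q(x_i)\to q_{\min}$ with probability one.

The next theorem describes what is possible when the statements of Theorem 1 fail. Introduce the conditions:

$$\text{some estimates }T_n(\zeta_1,\dots,\zeta_n)\text{ tend to }T(\nu)\text{ in probability for each }\nu\in\mathcal C; \tag{H3}$$

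$$\mathcal C\text{ is separable in total variation.} \tag{H4}$$

Condition (H4) holds if all the laws have densities with respect to one $\sigma$-finite measure. A procedure *with $L$ basepoints* names $L$ points after each measurement. It is said to converge if the best of the $L$ points does.

*Theorem 2:* Let (H1) and (H2) hold. Then $p^*\le1/(1+D)$, and a procedure that converges in probability in every environment needs at least $1+D$ basepoints. If (H3) and (H4) also hold, then

$$p^*=\frac1{1+D}, \tag{10}$$

and, for finite $D$, a blind procedure with $1+D$ basepoints converges with probability one in every environment.

*Remark 2.1:* Every finite depth occurs, even for the mean. Let $\mathcal C$ contain the point masses $\delta_x$ for all rational $x\in[0,1]$. For $d$ chosen rationals $x\in(0,1)$, add the laws

$$(1-1/i)\,\delta_x+(1/i)\,\delta_{x+i(1-x)},\qquad i=2,3,\dots,$$

all of which have mean one. Then $T^*(\delta_x)=1$ at the chosen points, $T^*=T$ for all other laws, and $D=d$. The case $d=1$ shows that the strict inequality in Theorem 1a) cannot be weakened to $\ge1/2$.

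## The Mean as a Performance Index

Let $\mathcal N$ be a nonempty class of zero-mean noise laws on $R$, let $\mathcal C$ consist of all their translates, and let $T$ be the mean. Thus $\zeta=Q(w)+Z$, where the law of $Z$ lies in $\mathcal N$ and may depend on $w$. Condition (H1) holds automatically.

Call $\mathcal N$ *solid* if it is closed under reduction of the noise in the convex order. That is, if $Z$ has a law in $\mathcal N$ and $Ef(Z')\le Ef(Z)$ for all convex $f$, then $Z'$ has a law in $\mathcal N$. Classes defined by bounds on convex moments are solid. Consider the condition

$$\lim_{M\to\infty}\ \sup_{\mathcal N}E(Z-M)^+=0. \tag{H5}$$

*Theorem 3:* Let (H2) hold.

a) If (H5) holds, then so do all the statements of Theorem 1.

b) If $\mathcal N$ is solid and (H5) fails, then $p^*=0$, and no finite number of basepoints suffices for convergence in every environment.

c) Under the conditions of b), let $g_B$ be uniform on $W=[0,1]$. Consider any procedure that converges in probability in every environment with bounded measurements and infinitely differentiable $Q$. Then there are an environment and times $n_1<n_2<\cdots$ such that $Q$ is linear and strictly increasing, each $\pi_w$ is supported on at most two points, and

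$$w_{n_k}\to1\qquad\text{with probability one.}$$

Along these times the basepoint tends to the *maximum*.

Theorem 3a) presumes that $\mathcal N$ is known. Much less knowledge suffices for convergence with probability one.

*Theorem 4:* Let $\Psi\ge0$ be measurable, with $\Psi(x)/x\to\infty$ as $x\to\infty$. There is a blind procedure, depending only on $\Psi$, that converges with probability one whenever each $\pi_w$ has a finite mean $Q(w)$ and

$$\int_W E\{\Psi((\zeta-Q(w))^+)\mid w\}\,g_B(dw)<\infty. \tag{H6}$$

*Remark 4.1:* Write $\mu_k=\sup_wE\{|\zeta-Q(w)|^k\mid w\}$. The theorems of [1] require $\mu_k<\infty$ for an even $k\ge2$. With $\Psi(x)=x\log(e+x)$, one procedure covers every environment having $\mu_k<\infty$ for some real $k>1$, with neither $k$ nor $\mu_k$ known. By Theorem 3, no procedure covers all environments with $\mu_1\le1$.

## Other Performance Indices

Assume (H2). Below, "can be minimized" means that the statements of Theorem 1 hold, and "cannot" means that $D=\infty$, so that $p^*=0$.

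1) *Upper quantiles.* For $0<u<1$, the functional $\inf\{x:\nu(-\infty,x]>u\}$ can be minimized over all laws on $R$. Indeed, $\{T<s\}=\{\nu:\nu(-\infty,s)>u\}$ is weakly open.

2) *Lower quantiles.* The functional $\inf\{x:\nu(-\infty,x]\ge u\}$ cannot. For $x<1$, the law $u\delta_x+(1-u)\delta_1$ has value $x$, and an arbitrarily small transfer of mass changes the value to one.

3) *Symmetric noise.* The center of symmetry can be minimized over all symmetric laws, with no moment condition. Along a weakly convergent sequence the centers are bounded, and any limit point is the unique center of the limit law.

4) *Variance.* Over all laws of finite variance, the variance is weakly lower semicontinuous, so it can be maximized. It cannot be minimized, since a small distant mass makes $T^*\equiv\infty$.

5) *Total mass of the atoms.* Over all laws on $[0,1]$, this functional is continuous in total variation, yet it cannot be minimized. The reason is that $\nu^m$ is a total variation limit of mixtures of $m$th powers of empirical measures, so $T^*\equiv1$. The functional is not weakly lower semicontinuous, yet it can be maximized, because $\text{Prob}\{\zeta_1\in\{\zeta_2,\dots,\zeta_m\}\}$ increases to it. Hence semicontinuity in neither topology can replace condition b) of Theorem 1.

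## Conclusion

Under (H1) and (H2), the existence of a convergent search is decided by a question about a single point: whether its performance can be bounded from above, consistently and with a guaranteed confidence. If so, statistical search converges almost exponentially. If not, no organization of the search converges in every environment.

The following matters are not settled here.

1) Functionals whose range has gaps need a different criterion.
2) Equality in (10) is proved only under (H3) and (H4).
3) Quantitative links between points, such as convexity or a known Lipschitz constant, lie outside the model. Theorem 3c) shows that smoothness alone does not help.

## Appendix

Hoeffding's inequality [19] is used throughout. An average of $B$ iid variables in $[0,1]$ exceeds its mean by $t$ or more with probability at most $e^{-2Bt^2}$, and the same bound holds for deviations downward.

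### Two Lemmas

A sequence $e=(\nu_0,\nu_1,\dots)$ in $\mathcal C$ defines the *step environment* with $\pi_w=\nu_i$ on $A_i$. Its minimum is $\inf_iT(\nu_i)$. Fix a procedure, a time $n$ and a measurable set $A$, and put $f(e)=\text{Prob}_e\{w_n\in A\}$. This function has two properties.

*Continuity.* If $e'$ agrees with $e$ in positions $0,\dots,K$, the two runs can be coupled until a point outside $A_0\cup\dots\cup A_K$ is measured. The probability under $e$ that this happens by time $n$ tends to zero as $K\to\infty$. Hence $f$ is continuous for the product of the discrete topologies.

*Simulation.* If all positions except the $i$th are fixed, then

$$f(e)=\nu_i^n\varphi \tag{A1}$$

for a measurable $\varphi:\mathcal Z^n\to[0,1]$ that does not depend on $\nu_i$. To see this, answer the successive measurements in $A_i$ from a stored sample of size $n$, and integrate out all other randomness.

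*Lemma 1:* Suppose that a procedure has $\liminf\text{Prob}\{Q(w_n)\le q\}>p$ in every step environment and for all $q>q_{\min}$. Let $\mathcal H_s$ be nonempty. Let $\sigma$ be a finite string of laws whose smallest $T$-value is less than $s$ and occurs only in position $i$. Then there are a finite string $\tau$ from $\mathcal H_s$ and an integer $N$ such that

$$\text{Prob}_{\sigma\tau y}\{w_n\in A_i\}\ge p\qquad\text{for all }n\ge N,\ y\in\mathcal H_s^\infty. \tag{A2}$$

*Proof:* With the product of the discrete topologies, $\mathcal H_s^\infty$ is completely metrizable. By continuity, the sets

$$F_N=\{y:\text{Prob}_{\sigma y}\{w_n\in A_i\}\ge p\text{ for all }n\ge N\}$$

are closed. In the environment $\sigma y$, one has $\{Q\le q\}=A_i$ for $q$ slightly above the minimum. Hence the $F_N$ cover the space. By Baire's theorem, some $F_N$ has an interior point, and so contains all sequences beginning with some finite string $\tau$. ∎

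For the second lemma, consider a supply of coins with iid head probabilities and a budget of $N\ge4$ tosses. Put

$$J=\lfloor\log_2N\rfloor-1,\qquad\Delta=\frac1{12J},\qquad h_l=\frac23-l\Delta.$$

Try the coins one at a time. For $l=0,\dots,J$, inspect the current coin after $2^l$ tosses, and discard it if its fraction of heads is below $h_l$. Return the first coin that passes all inspections. Return nothing if the budget runs out first.

*Lemma 2:* The probability of returning a coin with head probability at most $1/2$ is at most $Ne^{-N/288}$. If a random coin has head probability at least $3/4$ with probability $\theta>0$, then the probability of returning nothing is at most $\exp(-c_1\theta N/\log^2N)$, where $c_1>0$ is an absolute constant.

*Proof:* At most $N$ coins are tried, $h_J=7/12$, and $N/4<2^J\le N/2$. The first bound follows from Hoeffding's inequality.

For the second, remove the budget. A random walk with positive drift stays nonnegative with positive probability. Hence a coin with head probability at least $3/4$ keeps its fraction of heads at or above $2/3$ forever with probability at least an absolute constant $c_0>0$. A random coin is thus discarded with probability at most $1-c_0\theta$.

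Let $\kappa$ be the number of tosses given to a coin. To be discarded at inspection $l\ge1$, it must have a fraction at least $h_{l-1}$ after $2^{l-1}$ tosses and a fraction below $h_l$ after $2^l$ tosses. Apply Hoeffding's inequality to the first event if the head probability is at most $h_l+\Delta/2$, and to the second otherwise. In both cases the probability is at most $\exp(-2^l\Delta^2/4)$. For $0<a\le\Delta^2/8$, it follows that

$$E\{e^{a\kappa}-1;\ \text{discarded}\}\le2a+\sum_{l\ge1}a2^le^{-2^l\Delta^2/8}\le\frac{18a}{\Delta^2}.$$

Here we used $e^x-1\le xe^x$ and $\sum_{l\ge1}2^le^{-b2^l}\le2/b$.

Take $a=c_0\theta\Delta^2/18$. Then $E\{e^{a\kappa};\text{ discarded}\}\le1$, so

$$e^{a(\kappa_1+\dots+\kappa_i)}\,\text{ind}\{\text{the first }i\text{ coins are discarded}\}$$

is a nonnegative supermartingale starting at one. If nothing is returned within $N$ tosses, the coins discarded before the first survivor use more than $N/2$ tosses. By the maximal inequality, this has probability at most $e^{-aN/2}$. ∎

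### Proof of Theorem 1

*a) implies b).* Consider each pair of rationals $r<s$ such that $\mathcal H_s$ is nonempty and some $\nu_0\in\mathcal C$ has $r<T(\nu_0)<s$. Fix one such $\nu_0$ and one $\mu_0\in\mathcal H_s$. Apply Lemma 1 with $p=1/2$ and $\sigma=(\nu_0)$ to obtain $\tau$ and $N$. For $\nu\in\mathcal C$, let

$$e(\nu)=(\nu_0,\tau,\nu,\mu_0,\mu_0,\dots).$$

By (A1), there are functions $\varphi_n$ with

$$\nu^n\varphi_n=\text{Prob}_{e(\nu)}\{w_n\notin A_0\}.$$

If $\nu\in\mathcal H_s$ and $n\ge N$, this is at most $1/2$ by (A2). If $T(\nu)\le r$, the minimum of $e(\nu)$ is less than $T(\nu_0)$, and a) makes it greater than $1/2$ for all large $n$. Thus (5) holds for some $n\ge N$. Every $\nu$ with $T(\nu)\le r$ is therefore covered by a certificate of level $s$ that is an amplification of some $\varphi_n$.

Collect these certificates over all pairs $(r,s)$. Add $\varphi\equiv1$ at each rational level $s$ for which $\mathcal H_s$ is empty. The resulting family is countable. Given $\nu$ and $q>T(\nu)$, choose rationals $T(\nu)<r<s\le q$. Either $\mathcal H_s$ is empty, or (H1) provides a value of $T$ in $(r,s)$. In both cases a member of level $s$ covers $\nu$.

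*c) implies b).* The indicators of $\{U_m<s\}$, for $m\ge1$ and rational $s$, are certificates of level $s$ by (8). Consistency makes the family complete.

For the next three implications, number the certificates in b) as $\varphi_1,\varphi_2,\dots$, with levels $s_k$ and block lengths $m_k$. Put $p_k(w)=\pi_w^{m_k}\varphi_k$. By (4),

$$p_k(w)>1/2\quad\text{implies}\quad Q(w)<s_k. \tag{A3}$$

For $q>q_{\min}$, the set $\{Q<q\}$ has positive measure. Since the family is complete and countable, there is $k=k(q)$ with

$$s_k\le q,\qquad\theta\triangleq g_B\{w:p_k(w)\ge3/4\}>0. \tag{A4}$$

*b) implies c).* Put $B_k=\lfloor n/m_k\rfloor$, and use only the finitely many $k$ with $e^{-B_k/32}\le2^{-k-2}$. Let $U_n$ be the smallest $s_k$ for which the average of $\varphi_k$ over $B_k$ disjoint blocks is at least $5/8$. Let $U_n=\infty$ if there is none.

An index with $s_k\le T(\nu)$ qualifies with probability at most $2^{-k-2}$ at every $n$, which gives (8). For each such index this probability also tends to zero, so $\nu^n\{U_n\le T(\nu)\}\to0$ by dominated convergence. An index that covers $\nu$ qualifies with probability tending to one. By completeness, $U_n\to T(\nu)$ in probability.

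*b) implies d).* First let the budget $n$ be known and large. For each $k$ with $2^km_k\le\log n$, apply the rule of Lemma 2 with

$$N_k=\lfloor n/(2^km_k)\rfloor$$

tosses. A coin is a fresh point $w$ from $g_B$. To toss it, measure a block of length $m_k$ and declare heads with probability $\varphi_k$. The head probability is then $p_k(w)$, and at most $n$ measurements are used in all. Among the points returned, name one with the smallest $s_k$. Name $v_1$ if there is none.

For large $n$, the index $k(q)$ is in use. By (A3), the named point can then have $Q>q$ only if some run $k$ returns a point with $p_k\le1/2$, or if run $k(q)$ returns nothing. By Lemma 2 and (A4), this has probability at most

$$n\exp\left(-\frac{\lfloor n/\log n\rfloor}{288}\right)+\exp\left(-\frac{c_1\theta N_{k(q)}}{\log^2n}\right),$$

which is of the form (9).

To dispense with the known budget, repeat the construction with budgets $2,4,8,\dots$, and name the result of the last completed repetition. At time $n\ge2$ its budget is at least $n/4$, so (9) persists. Convergence with probability one follows from the Borel–Cantelli lemma.

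*b) implies e).* The basepoint carries either an index $k$ and the level $s_k$, or no index and the level $\infty$. Initially it has no index. In iteration $j$, every estimate is an average over $j$ fresh blocks, and two steps are taken.

1) If the basepoint carries the index $k$, estimate $p_k$ there. If the estimate is below $0.55$, remove the index.
2) Estimate $p_1,\dots,p_j$ at the trial point. Among the indices with estimate at least $0.7$, if any, take one with the smallest $s_k$. If this is below the level of the basepoint, the trial point becomes the basepoint, with that index.

By Hoeffding's inequality and the Borel–Cantelli lemma, all estimates are within $0.04$ of their means from some random iteration $j_0$ on. By (A3), the basepoint has $Q$ less than its level at the end of each iteration $j\ge j_0$. A point accepted in such an iteration has $p_k\ge0.66$ and never loses its index in step 1. From $j_0$ on, the level therefore increases at most once.

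By (A4), $\sum\alpha_j=\infty$ and the conditional Borel–Cantelli lemma, infinitely many trial points have $p_{k(q)}\ge3/4$. After each sufficiently late one, the level is at most $q$. Hence the basepoint eventually has $Q<q$. Apply this to all rational $q>q_{\min}$.

Finally, d) implies a), and so does e) with $\alpha_j=1$. ∎

### Proof of Theorem 2

*The upper bound on $p^*$.* There is nothing to prove if $D=0$. Let $1\le d\le D$ be an integer. By (7), there are laws $\nu_1,\dots,\nu_d$ and a number $s$ with

$$T(\nu_d)<\dots<T(\nu_1)<s<\min_jT^*(\nu_j).$$

The class $\mathcal H_s$ is nonempty, since otherwise $T^*\le s$. By (H1), there is $\nu_0$ with $T(\nu_1)<T(\nu_0)<s$. For $j\ge1$, no function satisfies (5) with $\nu=\nu_j$, because amplification would give $T^*(\nu_j)\le s$. Applied to $1-\varphi$, this says that

$$\nu_j^n\varphi\ge\inf_{\mu\in\mathcal H_s}\mu^n\varphi\qquad\text{for all }n,\ \varphi\text{ and }j\ge1. \tag{A5}$$

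Let $p<p^*$, and take a procedure satisfying the hypothesis of Lemma 1. Apply the lemma to the string $(\nu_0)$ to obtain $\tau_0$, then to $(\nu_0,\tau_0,\nu_1)$ to obtain $\tau_1$, and so on. With any $\mu_0\in\mathcal H_s$, put

$$e=(\nu_0,\tau_0,\nu_1,\tau_1,\dots,\nu_d,\tau_d,\mu_0,\mu_0,\dots).$$

Let $i_j$ be the position of $\nu_j$, and let $n$ exceed all $d+1$ integers supplied by the lemma.

Fix $j$. By (A2), the inequality $\text{Prob}\{w_n\in A_{i_j}\}\ge p$ holds whenever $\nu_{j+1},\dots,\nu_d$ are replaced in $e$ by arbitrary members of $\mathcal H_s$. By (A1) and (A5), it still holds when $\nu_{j+1}$ is put back, whatever members of $\mathcal H_s$ occupy the other replaced positions. Putting back the remaining laws one at a time gives

$$\text{Prob}_e\{w_n\in A_{i_j}\}\ge p,\qquad j=0,\dots,d.$$

These events are disjoint, so $(d+1)p\le1$. Hence $p^*\le1/(1+D)$.

If a procedure with $L$ basepoints converges in probability in every environment, then naming one of them at random shows that $p^*\ge1/L$. Therefore $L\ge1+D$. By the same observation, (10) will follow from the construction of a convergent procedure with $1+D$ basepoints for finite $D$.

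*The construction.* Fix a rational $s$. As $\varphi$ ranges over the certificates of level $s$, the sets $\{\nu:\nu^m\varphi>3/4\}$ are open in total variation. By amplification, their union contains $\{T^*<s\}$. By (H4), countably many of them have the same union. Number all the certificates so obtained, over all rational $s$, and define $s_k$ and $p_k$ as before.

Draw $v_1,v_2,\dots$ from $g_B$, and put

$$Q_i=Q(v_i),\qquad q^*=\inf_iT^*(\pi_{v_i}).$$

Almost surely $\inf_iQ_i=q_{\min}$. We argue conditionally on the $v_i$. In round $j$ the following operations are carried out.

1) For all $i,k\le j$, estimate $p_k(v_i)$ from $j$ fresh blocks. Let $u_j$ be the smallest $s_k$ over the pairs with estimate at least $5/8$. The corresponding $v_i$ is the first basepoint. Put $u_j=\infty$ if there is no such pair.
2) For each $i\le j$, let $\hat Q_i$ be a median of $j$ independent copies of $T_j$ computed at $v_i$.
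3) Call a pair of positive integers $(i,l)$ *active* if $i,l\le j$ and
$$\hat Q_i+1/l\le\min(u_j,\hat Q_1,\dots,\hat Q_{i-1}).$$
Read the active pairs in the order of a fixed enumeration of all pairs. The first $D$ distinct indices $i$ encountered give the other basepoints.

Unused places are filled with $v_1$.

Almost surely, all estimates in step 1 are eventually within $1/10$ of their means. An estimate of at least $5/8$ then implies $p_k(v_i)>1/2$, and hence $Q_i\le T^*(\pi_{v_i})\le s_k$ by amplification. Conversely, a fixed pair with $p_k(v_i)>3/4$ eventually qualifies. Thus $u_j\to q^*$, and the first basepoint eventually has $Q\le u_j$. This settles the case $q^*=q_{\min}$.

Suppose now that $q^*>q_{\min}$. The set $V=\{Q_i:Q_i<q^*\}$ has at most $D$ elements. Indeed, any finite subset lies below some $q<q^*$ and is counted in (7). Hence $q_{\min}$ is attained. Let $i_0$ be the first index that attains it.

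For each fixed $i$, $\hat Q_i\to Q_i$ almost surely, by (H3) and Hoeffding's inequality applied to the number of inaccurate copies. Choose $l_0$ with

$$Q_{i_0}+1/l_0<\min(q^*,Q_1,\dots,Q_{i_0-1}).$$

Then $(i_0,l_0)$ is eventually always active. Any pair $(i,l)$ that is active infinitely often satisfies

$$Q_i<\min(q^*,Q_1,\dots,Q_{i-1}). \tag{A6}$$

Distinct indices satisfying (A6) have distinct values in $V$. So there are at most $D$ of them, including $i_0$. Only finitely many pairs precede $(i_0,l_0)$, and eventually all active ones among them satisfy (A6). Therefore $v_{i_0}$ is eventually always a basepoint. ∎

### Proof of Theorem 3

Let $[x]_K$ denote $x$ clipped to the interval $[-K,K]$.

*a)* It suffices to show that the mean is weakly upper semicontinuous on $\mathcal C$. By (H5), $E|Z|=2EZ^+$ is bounded over $\mathcal N$, so $\mathcal N$ is tight. Suppose that the laws of $q_i+Z_i$, with noise laws in $\mathcal N$, converge weakly to $\nu\in\mathcal C$. Tightness gives $|q_i|\le B$ for some $B$. For every $K>B$,

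$$q_i\le E[q_i+Z_i]_K+E(Z_i-K+B)^+.$$

Letting first $i\to\infty$ and then $K\to\infty$ gives $\limsup q_i\le T(\nu)$.

*b)* For $y\ge0$ and $0<t<1$, let $\rho(y,t)$ be the zero-mean law with mass $1-t$ at $-y$ and mass $t$ at $y(1-t)/t$. We first show that for some $a>0$ there are arbitrarily small $t$ such that

$$\rho(y,t)\in\mathcal N\qquad\text{for all }0\le y\le a. \tag{A7}$$

Since (H5) fails, there is $a>0$ such that, for every $M>a$, some $Z$ with law in $\mathcal N$ has $E\{Z;Z>M\}>a$. Thin the event $\{Z>M\}$ by an independent coin to obtain an event $G$ with $E\{Z;G\}=a$. Its probability $t$ is at most $a/M$. The conditional expectation of $Z$ given the indicator of $G$ has law $\rho(a/(1-t),t)$. Both conditional expectation and multiplication by a number in $[0,1]$ decrease a zero-mean variable in the convex order. Solidity now gives (A7).

The translate of $\rho(a,t)$ with mean $x+a$ puts mass $1-t$ at $x$. Hence $T^*(\delta_x)\ge x+a$ for every $x$. Thus $D=\infty$, and Theorem 2 applies.

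*c)* Let $Q_0(w)=aw/2$, and let $e_0$ be the noise-free environment with index $Q_0$. We construct environments $e_k$ with index $Q_0$ and bounded measurements, together with numbers $d_k>0$, such that $e_k$ is noise-free on $(1-d_k,1)$. Put $d_0=1/2$.

At stage $k$, choose a closed interval $I_k\subset(1-d_{k-1},1)$ and an infinitely differentiable function $b_k\ge0$ that vanishes off $I_k$ and has maximum $a$. Let $e_k'$ agree with $e_{k-1}$ off $I_k$, and return the exact value $Q_0(w)-b_k(w)$ on $I_k$. Its index $Q_0-b_k$ is smooth, is nonnegative off $I_k$, and has minimum at most $-a/2$. By hypothesis, there is $n_k>n_{k-1}$ (with $n_0=0$) such that

$$\text{Prob}_{e_k'}\{w_{n_k}\in I_k\}\ge1-2^{-k}.$$

Choose $t_k\le2^{-k}/n_k$ satisfying (A7). Let $e_k$ agree with $e_{k-1}$ off $I_k$, and have mean $Q_0(w)$ and noise law $\rho(b_k(w),t_k)$ on $I_k$. At every point, the laws in $e_k$ and $e_k'$ differ by at most $t_k$ in total variation. Therefore

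$$\text{Prob}_{e_k}\{w_{n_k}\in I_k\}\ge1-2\cdot2^{-k}.$$

Now choose $d_k\le d_{k-1}/2$ so small that $(1-d_k,1)$ lies to the right of $I_k$ and, under $e_k$, contains one of $x_1,\dots,x_{n_k}$ with probability at most $2^{-k}$. This is possible because these intervals decrease to the empty set.

Let $e$ agree with $e_k$ on $I_k$ for every $k$, and with $e_0$ elsewhere. It has index $Q_0$, and it differs from $e_k$ only on $(1-d_k,1)$. Thus

$$\text{Prob}_e\{w_{n_k}\notin I_k\}\le3\cdot2^{-k}.$$

Since $d_k\to0$, the Borel–Cantelli lemma completes the proof. ∎

### Proof of Theorem 4

Choose $K_j\to\infty$ such that $x\le j^{-3}\Psi(x)$ for all $x\ge K_j/2$. In round $j$, make $\lceil jK_j^2\rceil$ measurements at each of $v_1,\dots,v_j$. Name a point $\hat v_j$ with the smallest average of $[\zeta]_{K_j}$. Put

$$C_j(w)=E\{[\zeta]_{K_j}\mid w\},\qquad r_j(w)=E\{(\zeta-Q(w)-K_j/2)^+\mid w\}.$$

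By Hoeffding's inequality and the Borel–Cantelli lemma, the largest difference between these $j$ averages and their means $C_j(v_i)$ tends to zero almost surely. For each fixed $i$, $C_j(v_i)\to Q(v_i)$ by dominated convergence. Hence

$$\limsup_{j\to\infty}C_j(\hat v_j)\le\inf_iQ(v_i)=q_{\min}. \tag{A8}$$

By (H6), $Er_j(v_i)=O(j^{-3})$. Thus $\sum_j\sum_{i\le j}r_j(v_i)$ has finite expectation, and $r_j(\hat v_j)\to0$ almost surely.

Finally, with $Z=\zeta-Q(w)$ and $q'=\min(Q(w),K_j/2)$,

$$[\zeta]_{K_j}\ge\min(q'+Z,K_j)\ge q'+Z-(Z-K_j/2)^+.$$

Taking expectations gives

$$\min(Q(w),K_j/2)\le C_j(w)+r_j(w).$$

Together with (A8) and $K_j\to\infty$, this shows that $\limsup Q(\hat v_j)\le q_{\min}$ with probability one. ∎

## References

[1] L. P. Devroye, "On the convergence of statistical search," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, pp. 46–56, 1976.

[2] L. S. Gurin, "Random search in the presence of noise," *Engrg. Cybern.*, vol. 4, no. 3, pp. 252–260, 1966.

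[3] S. Yakowitz and W. Lowe, "Nonparametric bandit methods," *Ann. Oper. Res.*, vol. 28, pp. 297–312, 1991.

[4] S. Andradóttir and A. A. Prudius, "Adaptive random search for continuous simulation optimization," *Naval Res. Logist.*, vol. 57, pp. 583–604, 2010.

[5] Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: Averaging, thresholding, and almost sure convergence," arXiv:2609.04636, 2026.

[6] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: Almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

[7] L. Devroye and A. Krzyżak, "Random search under additive noise," in *Modeling Uncertainty*, M. Dror, P. L'Ecuyer, and F. Szidarovszky, Eds. Boston: Kluwer, 2002.

[8] A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," in *Proc. Int. Conf. Machine Learning*, 2015.

[9] O. Grossman and D. Moshkovitz, "Amplification and derandomization without slowdown," in *Proc. IEEE Symp. Foundations of Computer Science*, 2016.

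[10] X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

[11] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inform. Theory*, vol. 59, pp. 7711–7717, 2013.

[12] S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," in *Proc. Int. Conf. Algorithmic Learning Theory*, 2025.

[13] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Stat.*, vol. 27, pp. 1115–1122, 1956.

[14] P. Glynn and S. Juneja, "Selecting the best system and multi-armed bandits," arXiv:1507.04564, 2015.

[15] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, pp. 1390–1420, 1988.

[16] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

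[17] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Inform. Contr.*, vol. 28, pp. 125–155, 1975.

[18] L. Pitt, "Probabilistic inductive inference," *J. Assoc. Comput. Mach.*, vol. 36, pp. 383–433, 1989.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
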